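# The Cost of Permissionless Liquidity Provision beyond the Pro-Rata Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Crapis showed that $N$ symmetric liquidity providers (LPs) who share the fees of an automated market maker pro rata keep only a fraction $1/N$ of the monopoly profit. We ask whether another allocation rule could do better. In their market, with non-binding endowments, we consider all anonymous rules with a finite menu of positions and bounded charges. LPs may open any number of positions, and the price of anarchy of LP profit is taken over coarse correlated equilibria. Its infimum is exactly $\lfloor (N+2)^2/4\rfloor/(2N)\sim N/8$ if fees may be withheld, and exactly $(N+1)/2$ if all fees must be paid out. Our main result is an equivalence theorem. Suppose a rule pays out all fees and guarantees $M$ LPs some positive aggregate profit, however small, when the net cost of liquidity is $N/(N-1)$ times its actual value. Then every equilibrium with $N$ LPs has the expected profit and liquidity of the pro-rata rule, up to a normalized error of $O(1/\sqrt M)$. This rate is optimal. Up to the same error, such rules cannot pass a rebate of adverse selection costs on to LPs.

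## 1 Introduction

An automated market maker (AMM) is a smart contract that quotes prices from the reserves deposited by liquidity providers (LPs). Traders pay a fee on each swap, and the contract divides the revenue among the LPs. Anyone can deposit, from as many addresses as they like. The usual way to divide the revenue is the *pro-rata rule*, which pays each deposit in proportion to its size.

Deposits are costly. They tie up capital and lose money to arbitrageurs, a loss known as *Loss-Versus-Rebalancing* (LVR) [9]. Ma and Crapis [7] show that the pro-rata rule makes LPs incur these costs in excess. Part of the revenue comes from inelastic traders, whose volume does not respond to liquidity, and LPs race for a larger share of it. With $N$ LPs, aggregate profit falls to $1/N$ of the monopoly profit, while elastic traders enjoy the deeper pool. Ma and Crapis attribute this to the pro-rata rule and suggest that other rules may behave differently.

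In this work, we ask how much of the loss is due to the rule and how much to permissionless entry. If each LP could be limited to one position, the loss would vanish: the AMM could ask for a tiny deposit and split the fees equally. We therefore keep the market of [7], with symmetric LPs and non-binding endowments, and let each LP open any number of positions. The designer chooses an arbitrary anonymous rule with a finite menu and bounded charges. This covers lot sizes, tiered rewards, lotteries and auctions for the fee stream. The rule need not be monotone or Sybil-proof. We judge it by the aggregate LP profit in its worst coarse correlated equilibrium, which is what it can promise when LPs are no-regret learners.

We first show that every such rule has a price of anarchy of at least order $N$, and we find the optimal constants. The best value is $\lfloor (N+2)^2/4\rfloor/(2N)$ if the AMM may withhold fees and $(N+1)/2$ if it may not. The rules that approach these values are tuned to $N$.

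A permissionless AMM does not know $N$, and our main result concerns rules that are prepared for a crowd. Suppose that a rule pays out all fees and guarantees some positive profit to $M$ LPs, at a net cost of liquidity $N/(N-1)$ times the actual one. We show that every equilibrium with $N$ LPs then has the pro-rata profit and liquidity in expectation, up to $O(1/\sqrt M)$. The hypothesis says nothing about proportionality, or about how large the guaranteed profit is. Nevertheless, as $M$ grows, it forces both the price of anarchy $N$ and the complementarity between traders found in [7].

Section 2 describes the market and Section 3 the game induced by a rule. Section 4 states the results, and Section 5 applies them to LVR rebates. Proofs are in the Appendix.

### 1.1 Literature Review

The closest work studies inefficiency within pro-rata games. The liquidity provision game of [7] is a Tullock contest [15]. Johnson et al. [4] prove an $\Omega(N)$ price of anarchy for a fixed concave pro-rata game. Our lower bounds cover non-proportional rules, and they hold when the rule is chosen after $N$ is known.

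Mazorra and Della Penna [8] study how to share a reward among players with false identities. Their optimal dominant-strategy mechanism pays out a fraction $N/2^{N-1}$ of the reward. They also show that equal sharing with costly identities has equilibrium welfare of order $1/N$, and that other mechanisms approach full efficiency in Nash equilibrium when the players know $N$. We borrow their comparison between playing one and two identities, and their idea of shrinking the payout as identities multiply.

Chen, Papadimitriou and Roughgarden [2] and Leshno and Strack [5] characterize proportional rewards by axioms that forbid gains from both splitting and merging. We impose neither axiom. Li, Wang and Cartlidge [6] show that, in a two-parameter family of contests, the proportional one is the only Sybil-proof member with no ceiling on participation in pure equilibrium. Theorem 3 has a similar moral. It uses coarse correlated equilibria, needs no functional form, and determines the outcome in small markets from a property of large ones.

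Our notion of efficiency is the robust price of anarchy [14]. Even-Dar, Mansour and Nadav [3] show that no-regret play yields Nash payoffs in socially concave games, which include linear Cournot competition and proportional allocation. Our constructions are discrete versions of those games. Lemma 1 adapts the duality of Nadav and Roughgarden [12] to unbounded strategy sets. Using a dual solution to simplify an arbitrary mechanism is related to the dual reductions of Myerson [10] and of Brooks and Du [1]. Here the simplification comes from anonymity, which lets us fill the pool with independent copies of the dual solution. We also use the standard Poisson identity that underlies Poisson games [11].

## 2 Model Setup

We use the market of [7]. A constant product AMM with a fixed trading fee operates over a fixed horizon. In each block it trades with arbitrageurs, an inelastic liquidity trader and an elastic liquidity trader. Only the following consequences of that model are needed, and they can be taken as primitives.

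If total deposits are $d>0$, expected fee revenue is
$$R+ed,$$
where $R>0$ comes from the inelastic trader and $ed$ from the elastic trader. An empty pool earns nothing. Each unit deposited costs $2p_0(A+r)$, where $p_0$ is the initial price, $A>0$ is the arbitrage intensity and $r$ is the opportunity cost of capital. The elastic trader's utility and the arbitrageurs' profit are proportional to $d$.

As in [7], we study the case in which the *net cost*
$$c=2p_0(A+r)-e$$
is positive and endowments do not bind. A monopolist then earns arbitrarily close to $R$. Under the pro-rata rule, $N\ge2$ LPs earn $R/N$ in total and deposit
$$d^*=\frac{N-1}{N}\cdot\frac Rc .$$

## 3 Sequential Game

The AMM first announces a rule. The LPs then deposit simultaneously, trading takes place, and the LPs withdraw and are paid.

### 3.1 Fee Allocation Rules

A rule offers a finite menu of *positions*. A position $m$ consists of a deposit $|m|>0$ and any additional data, such as a bid or a tier. A *portfolio* is a finite multiset $S$ of positions. We write $|S|$ for its total deposit and $S+T$ for multiset union.

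When the pool is $S$, each position $m\in S$ receives an expected payment $e|m|+w(m,S)$. This only defines $w$; the elastic fees need not be paid pro rata. The payment does not depend on who owns the position. We require
$$\sum_{m\in S}w(m,S)\le R\qquad\text{and}\qquad w(m,S)\ge -L|m|$$
for some constant $L\ge 0$ that may depend on the rule. Thus the AMM runs no deficit, and charges are bounded by a multiple of the deposit. A rule is *balanced* if the first inequality is an equality for every nonempty $S$.

When the menu has a single position, we call it a *lot*. The pro-rata rule with lot size $\epsilon$ sets $w=R/n$ when the pool contains $n$ lots.

### 3.2 LP Deposits and Withdrawals

There are $N\ge2$ risk-neutral LPs. LP $i$ chooses any portfolio $S_i$, possibly empty. Let $S=\sum_iS_i$ and $S_{-i}=\sum_{j\ne i}S_j$. An LP who adds $T$ to a pool $S'$ earns
$$u(T;S')=w(T;S')-c|T|,\qquad\text{where } w(T;S')=\sum_{m\in T}w(m,S'+T).$$
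Aggregate profit is $\Pi(S)=\sum_i u(S_i;S_{-i})=u(S;\emptyset)$. The requirements on a rule give
$$\Pi(S)\le R-c|S|,\qquad -(L+c)|T|\le u(T;S')\le R+L|S'|-c|T|. \tag{1}$$

## 4 Main Results

A *coarse correlated equilibrium* (CCE) is a distribution over profiles with $\mathbb E|S|<\infty$ such that $\mathbb E\,u(S_i;S_{-i})\ge \mathbb E\,u(T;S_{-i})$ for all $i$ and $T$. The *guarantee* $G(N,c)\geq 0$ of a rule is the infimum of $\mathbb E\,\Pi$ over all CCEs with $N$ LPs and net cost $c$. Its price of anarchy is $PoA_{LP}=R/G(N,c)$. When we vary $c$, the rule and $R$ stay fixed, as they would under a change in $r$.

**Lemma 1.** *Fix a rule, $N\geq 2$ and $c>0$.*

*(a) There is a symmetric mixed Nash equilibrium with finite support.*

*(b) If $G(N,c)>\pi$, there are a finitely supported random portfolio $\sigma$ and a number $\theta>0$ such that every profile satisfies*
$$\sum_{i=1}^N \mathbb E\,u(\sigma;S_{-i})>(1-\theta)\Pi(S)+\theta\pi. \tag{2}$$

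Lemma 1 says that any guarantee is enforced by one randomized deviation. Inequality (2) must also hold when the pool consists of copies of $\sigma$, and the rule cannot tell who owns those copies. This drives our impossibility results.

For the constructions, define the *haircut rule* with integer capacity $K\geq 2$. It offers a lot of size $\epsilon$. When the pool contains $n$ lots, it sets $w=\omega\max\{K-n,0\}$, where $\omega=R/\lfloor K^2/4\rfloor$.

**Lemma 2.** *Suppose $c\epsilon<\omega$ and $K\in\{(N+1)j,\ (N+1)j+1\}$ for an integer $j\ge1$. In every CCE of the haircut rule, the pool contains exactly $Nj$ lots with probability one.*

The choice $K=N+2$ turns out to be the best among all rules as $\epsilon\to0$.

**Theorem 1.** *For every $N\ge2$ and $c>0$,*
$$\inf_{\text{rules}}PoA_{LP}=\frac{\lfloor (N+2)^2/4\rfloor}{2N}>\frac N8 .$$

Theorem 1 shows that a designer who knows every parameter, and who may charge LPs and burn fees, can guarantee them less than $8/N$ of the monopoly profit. Full efficiency can be approached only for $N\le3$. The solution concept matters here.

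**Proposition 1.** *For every $N\geq 2$, $c>0$ and $\eta>0$, there is a rule, not balanced, whose only correlated equilibrium has aggregate profit at least $R-\eta$.*

Thus Theorem 1 does not extend to Nash or correlated equilibria. For balanced rules, the linear loss already occurs in mixed Nash equilibrium.

**Theorem 2.** *For every $N\ge2$ and $c>0$, each balanced rule has a symmetric mixed Nash equilibrium with expected aggregate profit at most $2R/(N+1)$. Moreover,*
$$\inf_{\text{balanced rules}}PoA_{LP}=\frac{N+1}{2}.$$

The infimum is approached by the pro-rata rule with a lot just large enough that nobody wants a second one. This lot size depends on $N$. We now turn to rules that remain profitable when many more LPs arrive. Say that a rule *sustains $M$ LPs at cost $c$* if $G(M,c)>0$.

**Lemma 3.** *The pro-rata rule with lot size $\epsilon$ sustains $M\geq 2$ LPs at cost $c$ whenever $Mc\epsilon<R$.*

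With finely divisible tokens, the pro-rata rule therefore sustains very large crowds over a wide range of costs. The next lemma is an approximate converse.

**Lemma 4.** *Suppose a balanced rule sustains $M\ge64$ LPs at cost $c'$. Choose units so that $R=c'=1$. There is a number $\nu$ with $|\nu-1|\le4/\sqrt M$ and, for each $y\in(0,1]$, a random portfolio $\tau_y$ with $\mathbb E|\tau_y|=y$ such that every pool $S$ satisfies*
$$\Big(1-\frac1M\Big)\,\mathbb E\,w(\tau_y;S)\ \ge\ y+\nu y\,(1-|S|-y)-\frac4M .$$

The pro-rata rule gives a deposit $y$ the share $y/d$ of a pool of size $d=|S|+y$. For large $M$, the right-hand side is close to $y(2-d)$, the tangent to $y/d$ at $d=1$. So any balanced rule that sustains a crowd contains an option to be paid almost pro rata near that pool size. The option remains available when there are few LPs, and it determines their equilibrium.

**Theorem 3.** *Fix a balanced rule, $N,M\ge2$ and $c>0$. Consider any CCE with $N$ LPs at cost $c$.*

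*(a) If the rule sustains $M$ LPs at cost $cN/(N-1)$, then*
$$\Big|\mathbb E\,\Pi-\frac RN\Big|\le\frac{11}{\sqrt M}\,R,\qquad \big|\mathbb E|S|-d^*\big|\le\frac{11}{\sqrt M}\cdot\frac Rc .$$

*(b) If the rule sustains $M$ LPs at cost $c$ itself, then*
$$\frac1{(\sqrt N+1)^2}-o(1)\ \le\ \frac{\mathbb E\,\Pi}R\ \le\ \frac1{(\sqrt N-1)^2}+o(1),$$
*where $o(1)$ depends only on $N$ and $M$, and tends to zero as $M\to\infty$ with $N$ fixed.*

Part (a) applies to every $N$ at once if the rule sustains $M$ LPs at all costs in $[c,2c]$. This is a natural requirement for a contract that observes neither the number of LPs nor their opportunity cost. As $M\to\infty$, all such balanced rules have $PoA_{LP}\to N$. They also give the elastic trader and the arbitrageurs their pro-rata payoffs, since these are proportional to deposits. The conclusion covers the best equilibrium as well as the worst. Part (b) shows that knowing $c$ exactly changes the limiting profit by at most a factor $1+O(1/\sqrt N)$.

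**Proposition 2.** *For each fixed $N\ge2$, the order $1/\sqrt M$ in Theorem 3(a) cannot be improved.*

Balance cannot be dropped from Theorem 3. By Lemma 2, the single haircut rule with $K=(M+1)!$ and small $\epsilon$ guarantees arbitrarily close to $4NR/(N+1)^2$ for all $2\le N\le M$ and all costs in a bounded range. This is within a factor of two of Theorem 1. We do not determine the exact optimum for unbalanced rules that must serve all these $N$ simultaneously.

## 5 Loss-Versus-Rebalancing Rebating

Ma and Crapis [7] observe that LPs compete away an LVR rebate that is paid pro rata. One might hope to avoid this by distributing the rebate differently. Suppose the AMM recovers a fraction $k$ of LVR and adds it to the revenue that the rule allocates. This replaces $e$ by $e+2p_0kA$, so the net cost becomes
$$c_k=2p_0\big((1-k)A+r\big)-e .$$

**Corollary 1.** *Suppose $c_k>0$. Let fees and rebates be allocated by any balanced rule that sustains $M$ LPs at cost $c_kN/(N-1)$. In every CCE with $N$ LPs, expected aggregate profit is within $11R/\sqrt M$ of $R/N$. The expected LVR that is not recovered equals*
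$$\frac{2p_0(1-k)A}{c_k}\,R\,\Big(\frac{N-1}N+\xi\Big)\qquad\text{for some } |\xi|\le\frac{11}{\sqrt M}.$$

Corollary 1 is Theorem 3(a) applied at cost $c_k$. In the limit of large $M$, LP profit does not depend on the size of the rebate or on its distribution. Unrecovered LVR then increases with $k$ exactly when $e>2p_0r$, that is, when elastic fees exceed the opportunity cost of capital.

## 6 Appendix

For a profile and a portfolio $T$, define the total regret
$$\rho_T=\sum_iu(T;S_{-i})-\Pi(S).$$
Every CCE has $\mathbb E\rho_T\le0$. Taking $T=\emptyset$ and using (1) gives $\mathbb E\,\Pi\ge0$ and $\mathbb E|S|\le R/c$.

For a random portfolio $\sigma$ with independent copies $\sigma_1,\sigma_2,\dots$, put
$$a=\mathbb E|\sigma|,\qquad h(n)=\mathbb E\,u(\sigma_1;\sigma_2+\dots+\sigma_n),\qquad P(n)=\mathbb E\,\Pi(\sigma_1+\dots+\sigma_n).$$
Then $P(0)=0$. For $n\ge1$, anonymity gives $P(n)=nh(n)\le R-can$.

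### 6.1 Proof of Lemma 1

Let $\mathcal D$ be the finite set of portfolios $T$ with $c|T|\le R+LR/c$. It contains $\emptyset$. Call a distribution over profiles *stable* if $\mathbb E|S|<\infty$ and $\mathbb E\rho_T\le0$ for all $T\in\mathcal D$.

Permuting the LPs uniformly at random turns a stable distribution into a CCE with the same aggregate profit. Indeed, each LP then earns $\mathbb E\,\Pi/N\ge0$ and gains $\mathbb E\rho_T/N\le0$ by deviating to $T\in\mathcal D$. Since $\mathbb E|S|\le R/c$, a deviation outside $\mathcal D$ has negative expected profit by (1).

**(a)** Every finite symmetric game has a symmetric mixed equilibrium [13]. Such an equilibrium of the game restricted to $\mathcal D$ is stable and symmetric. It is therefore an equilibrium of the full game.

**(b)** We claim that there is $\eta>0$ such that every finitely supported distribution satisfies $\mathbb E\,\Pi\ge\pi+\eta$ or $\mathbb E\rho_T\ge\eta$ for some $T\in\mathcal D$.

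Otherwise there are distributions $Q_j$ with $\mathbb E\,\Pi<\pi+1/j$ and $\mathbb E\rho_T<1/j$ for all $T\in\mathcal D$. Since $\rho_\emptyset=-\Pi$, they have $\mathbb E|S|\le(R+1)/c$. Only finitely many profiles lie below any given size. Hence, along a subsequence, $Q_j$ converges pointwise to a distribution $Q$, and $\mathbb E_{Q_j}\Pi\to\pi_0\le\pi$. By (1), $u(T;\cdot)$ is bounded below and $\Pi$ is bounded above. Fatou's lemma gives $\mathbb E_Q|S|<\infty$ and
$$\mathbb E_Q\sum_iu(T;S_{-i})\ \le\ \pi_0\ \le\ \mathbb E_Q\Pi\qquad(T\in\mathcal D).$$
Let $\gamma=\mathbb E_Q\Pi-\pi_0$, so that $\mathbb E_Q\rho_T\le-\gamma$. If $\gamma=0$, then $Q$ is stable and has profit $\pi_0$. If $\gamma>0$, mix $Q_j$ with $Q$, giving $Q$ weight $1/(j\gamma)$. For large $j$ these mixtures are stable, and their profits tend to $\pi_0$. Both cases contradict $G(N,c)>\pi$, which proves the claim.

The convex hull of the vectors $((\rho_T)_{T\in\mathcal D},\Pi-\pi)$ therefore misses the open convex set on which all coordinates are below $\eta$. By separation, there are nonnegative weights summing to one such that every profile satisfies
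$$\sum_{T\in\mathcal D}\lambda_T\rho_T+\lambda_0(\Pi-\pi)\ge\eta .$$
The sum $\Lambda=\sum_T\lambda_T$ is positive because $\Pi$ is unbounded below. Averaging over the equilibrium in (a) shows that $\lambda_0>0$. Let $\sigma=T$ with probability $\lambda_T/\Lambda$, and set $\theta=\lambda_0/\Lambda$. This gives (2). ∎

### 6.2 Proof of Lemma 2

The rule runs no deficit because $n(K-n)\le\lfloor K^2/4\rfloor$. Put $\delta=c\epsilon$. Let the pool contain $n$ lots, and let $T$ consist of $j$ lots. For $n\le K$, the bound $\max\{x,0\}\ge x$ gives
$$
\begin{aligned}
\rho_T&\ge\omega j\big(N(K-j)-(N-1)n\big)-\omega n(K-n)+(n-Nj)\delta\\
&=(n-Nj)\big(\omega(n-K+j)+\delta\big).
\end{aligned}
$$
If $n>Nj$, then $n-K+j\ge0$ and the product is positive. If $n<Nj$, then $n-K+j\le-1$ and the product is again positive, since $\delta<\omega$. For $n>K$ we have $\Pi=-n\delta$, so $\rho_T\ge(n-Nj)\delta>0$.

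Thus $\rho_T\ge0$ always, with strict inequality unless $n=Nj$. Since $\mathbb E\rho_T\le0$ in a CCE, $n=Nj$ almost surely. ∎

### 6.3 Proof of Theorem 1

Let $W=\lfloor(N+2)^2/4\rfloor=(\lfloor N/2\rfloor+1)(\lceil N/2\rceil+1)$. Lemma 2 with $K=N+2$ and $j=1$ gives $G(N,c)=2NR/W-Nc\epsilon$ for small $\epsilon$. It remains to show that $0<\pi<G(N,c)$ implies $\pi\le2NR/W$ for every rule.

Take $\sigma$ and $\theta$ from Lemma 1. Give LP $i$ a number $n_i\ge0$ of independent copies of $\sigma$, and let $n=\sum_in_i$. Averaging (2) yields
$$\sum_ih(n-n_i+1)>(1-\theta)P(n)+\theta\pi. \tag{3}$$
With all $n_i=1$, this gives $P(N)>\pi>0$. Hence $a>0$ and $P(n)\to-\infty$.

Next, split $n\ge N$ copies as evenly as possible between two LPs, and give the others none. Since $h(j)\le R/j$, the two holders contribute at most
$$\frac R{\lfloor N/2\rfloor+1}+\frac R{\lceil N/2\rceil+1}=\frac{(N+2)R}W$$
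to the left side of (3). Therefore, for all $n\ge N$,
$$\frac{(N+2)R}W>F(n):=(1-\theta)P(n)+\theta\pi-(N-2)h(n+1).$$
Put $\theta_0=(N+2)/(2N)\le1$. It suffices to find $n\ge N$ with $F(n)\ge\theta_0\pi$.

*Case $\theta\ge1$.* For large $n$, both $P(n)$ and $h(n+1)$ are negative. Then $F(n)\ge\theta\pi\ge\theta_0\pi$.

*Case $\theta_0\le\theta<1$.* Take the largest $n$ with $P(n)\ge0$. Then $n\ge N$ and $h(n+1)<0$, so again $F(n)\ge\theta\pi\ge\theta_0\pi$.

*Case $\theta<\theta_0$.* Take the largest $n$ with $P(n)\ge\pi$, so that $n\ge N$. We claim that
$$h(n+1)\le \frac{P(n)}{2N}.$$
If $n+1\ge2N$, this follows from $h(n+1)<\pi/(n+1)$. Otherwise let $j=n+1-N$, so that $1\le j<N$. Give $j$ LPs two copies each and the others one. By (3) and $P(n+1)<\pi$,
$$jh(n)+(N-j)h(n+1)>P(n+1)=(N+j)h(n+1).$$
Hence $h(n+1)<h(n)/2=P(n)/(2n)\le P(n)/(2N)$, as claimed. Since $1-(N-2)/(2N)=\theta_0$, we conclude that
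$$F(n)\ge(\theta_0-\theta)P(n)+\theta\pi\ge\theta_0\pi. \qquad ∎$$

### 6.4 Proof of Proposition 1

Offer a lot of size $\epsilon$, where $\delta=c\epsilon$ satisfies $2N^2\delta\le R$ and $N\delta\le\eta$. When the pool contains $n$ lots, set
$$w=\begin{cases}R/N& n\le N,\\ \delta(1+3^{-n})& N<n\le N^2,\\ 0& n>N^2.\end{cases}$$
There is no deficit. The profit per lot is always at least $-\delta$, and it is at least $\delta3^{-n}$ when $n\le N^2$.

Suppose the other LPs hold $m$ lots. Holding $j\ge2$ lots with $m+j>N$ is strictly worse than holding one. If $m+j\le N^2$, this follows from $j3^{-m-j}<3^{-m-1}$. Otherwise it follows from $-j\delta<-\delta$.

So holding more than $N$ lots is strictly dominated by holding one. Once these strategies are removed, $m\le N(N-1)$, and one lot strictly dominates none. After that, $m\ge N-1$, and one lot strictly dominates every $j\ge2$. Correlated equilibria are supported on profiles that survive these eliminations. Each LP therefore holds one lot, and aggregate profit is $R-N\delta$. ∎

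### 6.5 Proof of Theorem 2

Let $\sigma$ be the symmetric equilibrium strategy from Lemma 1(a), and let $q=\Pr[\sigma=\emptyset]$. Balance gives $h(n)=R(1-q^n)/n-ca$. Deviating to two independent copies of $\sigma$ is unprofitable, so $h(N)\ge2h(N+1)$. Hence
$$h(N)\le2\big(h(N)-h(N+1)\big)=2R\int_q^1(x^{N-1}-x^N)\,dx\le\frac{2R}{N(N+1)} .$$
Multiplying by $N$ proves the first statement.

For tightness, use the pro-rata rule with a lot size $b$ such that
$$\frac{(N-1)R}{N(N+1)}<cb<\frac RN .$$
For $N'\in\{N-1,N+1\}$ and every positive integer $t$,
$$\frac1t-\frac1N+\frac{t-N}{NN'}=\frac{(t-N)(t-N')}{tNN'}\ge0 .$$
Let LP $i$ hold $n_i$ of the $n$ lots, and let $T$ be one lot. Apply this inequality to $t_i=n-n_i+1$. Since $\sum_i(t_i-N)=(N-1)(n-N)$, we get
$$\rho_T\ge(n-N)\Big(cb-\frac{(N-1)R}{NN'}\Big).$$
Choose $N'=N+1$ if $n\geq N$ and $N'=N-1$ otherwise. Then $\rho_T\ge0$, with strict inequality unless $n=N$. Every CCE therefore has profit $R-Ncb$. This tends to $2R/(N+1)$ as $cb$ decreases to its lower limit. ∎

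### 6.6 Proof of Lemma 3

Let $K=R/(c\epsilon)>M$. In a CCE, the expected number of lots is at most $K$. Summing the deviations to one lot and applying Jensen's inequality gives
$$\mathbb E\,\Pi\ge\sum_{i=1}^M\mathbb E\,\frac R{n-n_i+1}-Mc\epsilon\ge\frac{MR}{1+(M-1)K/M}-\frac{MR}K .$$
The right side is positive and does not depend on the CCE. ∎

### 6.7 Proof of Lemma 4

Apply Lemma 1(b) with $M$ LPs, cost $1$ and $\pi=0$. The empty profile shows that $\sigma$ is nonempty with positive probability. Condition $\sigma$ on this event. Since $u(\emptyset;\cdot)=0$, this only rescales the left side of (2). So, for some real $\mu$, every profile satisfies
$$\sum_{i=1}^M\mathbb E\,u(\sigma;S_{-i})>\mu\,\Pi(S). \tag{4}$$
Now $\sigma$ is never empty, so $a>0$ and balance gives $h(n)=1/n-a$.

**Step 1: $Ma<1$ and $\mu<1$.** Give $n\in\{0,\dots,M\}$ LPs one copy of $\sigma$ each, and the others nothing. Then (4) gives
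$$(1-\mu)P(n)+(M-n)h(n+1)>0. \tag{5}$$
Suppose $Ma>1$, and let $n=\lfloor1/a\rfloor\le M-1$. Then $P(n)\ge0$, while $h(n+1)$, $h(n+2)$ and $P(n+1)$ are negative. So (5) at $n$ forces $\mu<1$, and (5) at $n+1$ forces $\mu>1$, a contradiction. Hence $Ma\le1$. At $n=M$, inequality (5) reads $(1-\mu)(1-Ma)>0$, which gives both claims.

**Step 2: $\nu:=\mu/(Ma)$ is close to one.** Put $\zeta=M^{-1/2}\le1/8$. Give two LPs $j\ge1$ copies each, and the others nothing. Then
$$\mu(1-2ja)<\frac2{j+1}+\frac{M-2}{2j+1}-Ma\le\frac{M+2}{2j}-Ma .$$
Set $x=2ja$ and multiply by $x/(Ma)$ to obtain
$$(1-x)(\nu x-1)<2\zeta^2 .$$
The available values of $x$ have spacing $2a<2\zeta^2<\zeta$. So one of them has the form $1-z$, and another the form $1+z'$, with $z,z'\in[\zeta,2\zeta]$. These give
$$(\nu-1)(1-z)<z+\frac{2\zeta^2}z\le3\zeta,\qquad(1-\nu)(1+z')<z'+\frac{2\zeta^2}{z'}\le3\zeta .$$
Since $1-z\ge3/4$, we get $|\nu-1|\le4\zeta\le1/2$. In particular, $\mu>0$.

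**Step 3: the portfolio $\tau_y$.** Let $\tau_y$ be the union of $J$ independent copies of $\sigma$, where $J$ is Poisson with mean $y/a$. Then $\mathbb E|\tau_y|=y$. The copies are exchangeable and $j\Pr[J=j]=(y/a)\Pr[J=j-1]$. Hence, with $\sigma$ independent of $\tau_y$,
$$\mathbb E\,w(\tau_y;S)=\frac ya\,\mathbb E\,w(\sigma;S+\tau_y). \tag{6}$$
All expectations here are finite by (1).

Give $S$ to LP 1. Give each other LP an independent portfolio distributed as $\tau_{y/(M-2)}$, and put $y'=y(M-1)/(M-2)$. A deviating LP $i\ge2$ faces a pool distributed as $S+\tau_y$. A deviating LP 1 faces $\tau_{y'}$, and (6) with the empty pool gives $\mathbb E\,w(\sigma;\tau_{y'})\le a/y'\le a/y$.

The whole pool is empty with probability at most $\exp(-y'/a)\le a/y$. By balance, its expected aggregate profit is at least $1-a/y-|S|-y'$. Averaging (4) and using $0<\mu<1$, we obtain
$$\frac ay+(M-1)\frac ay\,\mathbb E\,w(\tau_y;S)-Ma\ \ge\ \mu(1-|S|-y')-\frac ay .$$
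Multiplying by $y/(Ma)$ gives
$$\Big(1-\frac1M\Big)\mathbb E\,w(\tau_y;S)\ge y+\nu y(1-|S|-y')-\frac2M .$$
Finally, $\nu y(y'-y)=\nu y^2/(M-2)\le2/M$. ∎

### 6.8 Proof of Theorem 3

We may assume $M\ge64$. For smaller $M$, part (a) is immediate because $\mathbb E\,\Pi$, $R/N$, $c\,\mathbb E|S|$ and $cd^*$ all lie in $[0,R]$.

Choose units so that $R=1$ and the cost at which the rule sustains $M$ LPs is $1$. For the given CCE, put
$$\pi=\mathbb E\,\Pi,\qquad d=\mathbb E|S|,\qquad Y=1-cd,\qquad \zeta=M^{-1/2}.$$
Then $0\le\pi\le Y\le1$.

No LP gains by deviating to an independent copy of $\tau_y$, so $\pi+Ncy\ge\sum_i\mathbb E\,w(\tau_y;S_{-i})$. The left side is nonnegative, so the inequality still holds when its right side is multiplied by $1-1/M$. Lemma 4 and $\sum_i\mathbb E|S_{-i}|=(N-1)d$ now give
$$\pi\ \ge\ N(1-c)y+\nu y\big(N-(N-1)d-Ny\big)-\frac{4N}M\qquad(0<y\le1). \tag{7}$$

**(a)** Here $c=(N-1)/N$ and $d^*=1$, so (7) becomes
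$$\pi\ge y+\nu Ny(Y-y)-\frac{4N}M .$$
Let $y_0=1/(\nu N)$, which is at most $1$ because $\nu\ge1/2$. Choosing $y=(Y+y_0)/2$ yields
$$\pi\ \ge\ Y+\frac{\nu N}4(Y-y_0)^2-\frac{4N}M. \tag{8}$$
Since $\pi\le Y$, this implies $|Y-y_0|\le4\zeta/\sqrt\nu<6\zeta$. Also, $|y_0-1/N|=|1-\nu|\,y_0\le4\zeta$. Therefore
$$c\,|d-d^*|=|Y-1/N|\le10\zeta .$$
This proves the bound on deposits and shows that $\pi\le1/N+10\zeta$.

It remains to show that $\pi\ge1/N-11\zeta$. If $1/N\le11\zeta$, this follows from $\pi\ge0$. Otherwise $4N/M<\zeta$, and (8) gives $\pi\ge Y-\zeta\ge1/N-11\zeta$.

**(b)** Here $c=1$, so $N-(N-1)d=1+(N-1)Y\ge1+(N-1)\pi$. Taking $y=(1+(N-1)\pi)/(2N)$ in (7) gives
$$4N\pi+\frac{16N^2}M\ \ge\ (1-4\zeta)\big(1+(N-1)\pi\big)^2 .$$
This condition involves only $N$, $M$ and $\pi\in[0,1]$. As $M\to\infty$, every limit point of its solutions satisfies $2\sqrt{N\pi}\ge1+(N-1)\pi$. Equivalently,
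$$\frac1{\sqrt N+1}\le\sqrt\pi\le\frac1{\sqrt N-1}.$$
Compactness of $[0,1]$ gives the claim. ∎

### 6.9 Proof of Proposition 2

Take $R=c=1$. Put $\delta=1/(2M)$, $b^*=(N-1)/N^2$ and $b=b^*+\eta/\sqrt M$, where $\eta\in(0,b^*)$ will depend only on $N$. Offer a small position of size $\epsilon$ and a *block* of size $b$. Allocate $1-\delta$ in proportion to deposits. Split the remaining $\delta$ equally among the blocks, or in proportion to deposits if there are none. This rule is balanced.

Let $c'=N/(N-1)$, and choose $\epsilon$ so that $K=1/(c'\epsilon)>2M$. Deviations to one small position give, as in Lemma 3,
$$G(M,c')\ge\frac{M(1-\delta)}{1+(M-1)K/M}-\frac MK>0 .$$

We show that one block per LP is a Nash equilibrium with $N$ LPs when $M$ is large. Apart from its share of $\delta$, an LP who deposits $y$ earns
$$v(y)=\frac{(1-\delta)y}{y+(N-1)b}-y .$$
This function is concave, and $v''\le-\gamma$ on $[0,2b]$ for some $\gamma>0$ depending only on $N$. Moreover, $v'(b)=-(\eta/\sqrt M+\delta b^*)/b<0$. There are three kinds of deviation.

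- Adding small positions to one block lowers $v$ and leaves the share of $\delta$ unchanged.
- Holding two or more blocks lowers $v$ by at least $\gamma b^2/2$ and gains at most $\delta$.
- Holding no block forfeits $\delta/N=1/(2NM)$ and raises $v$ by at most $v'(b)^2/(2\gamma)=O_N(\eta^2/M+1/M^2)$.

For small fixed $\eta$ and large $M$, none is profitable. In this equilibrium, deposits exceed $d^*$ by $N\eta/\sqrt M$, and aggregate profit falls short of $1/N$ by the same amount. ∎
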